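\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\model}{\mu^{\mathrm{m}}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Risk}{\mathrm{Risk}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title[Online estimation of SDEs via coupling]{A short proof of uniform risk
bounds for online estimation of stochastic differential equations via coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

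\begin{document}

\begin{abstract}
Nakakita (2022) bounded the risk of online gradient descent for the drift and
diffusion coefficients of a discretely observed diffusion, uniformly over a class
of equations and under misspecification. We prove both bounds, with the same
hypotheses and the same dependence of the constants, without transition density
estimates, a local mixing condition or a Harris-type theorem. These tools are
replaced by one differential inequality for a pair of coupled solutions. Beyond
It\^o calculus, the only result imported is the Stroock--Varadhan well-posedness
theorem, which is needed to define the process in the first place. A few further
lines improve the drift bound and remove its requirement that $nh_n^2\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem}
Suppose that a solution of the $d$-dimensional stochastic differential equation
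(SDE)
\begin{equation}\label{eq:SDE}
    \diff X_t=b(X_t)\diff t+a(X_t)\diff w_t,\quad X_0=x,
\end{equation}
is observed at the times $0,h,\ldots,nh$, where $h=h_n\in(0,1]$.
\citet{Nak22} fits a parametric model for $b$ or $aa^\top$ by projected online
gradient descent. The loss $f^{a,b}$ is a penalized squared $L^2$-distance from
the true coefficient under the invariant measure. For the drift, the main theorem
of that paper implies that the averaged iterate $\bar\theta_n$ satisfies
\begin{equation*}
    \sup_{(a,b)\in S_\varpi}\sup_{\theta\in\Theta}
    \E_x^{a,b}\left[f^{a,b}(\bar\theta_n)-f^{a,b}(\theta)\right]
    \le c\left(\sqrt{\frac{\log nh^2}{nh^2}}+h^{\beta/2}\right).
\end{equation*}
In the class $S_\varpi$, the coefficient $a$ is only H\"older continuous, and $b$
is unbounded with H\"older exponent $\beta\in[0,1]$. The hard part is to make the
rate of mixing uniform over such a rough class. Our purpose is to prove the
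theorem, and its counterpart for $aa^\top$, by direct computation.

\subsection{Literature review}

\subsubsection{Subgradient methods under dependence}
The telescoping analysis of online gradient descent is that of \citet{Zin03}.
With dependent data, one evaluates each loss at an iterate from one mixing time
earlier; see \citet{RNV09} and \citet{DAJJ12}. \citet{Nak22} extends the latter
analysis to biased subgradients, and Section~2 is a reduced form of the same
argument. \citet{FJL26} give finer bounds under dependence, assuming Lipschitz
gradients and taking a forgetting property of the data as a hypothesis.

\subsubsection{Ergodicity through local mixing conditions}
\citet{Nak22} starts from the Gaussian bounds on transition densities and their
gradients, which \citet{MPZ21} obtain by the parametrix method. These give a local
Dobrushin condition, and Harris-type theorems from \citet{Kul17} then give
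ergodicity. The route can be abbreviated by feeding the lower density bound into
the theorem of \citet{HM11}, or varied by using the Krylov--Safonov Harnack
inequality \citep[see][]{Ver20}. Each variant still needs a substantial estimate
from parabolic theory followed by an ergodic theorem for Markov chains.

\subsubsection{Ergodicity through coupling}
\citet{LR86} couple two solutions by altering the noise in the direction
$a(y)^{-1}(x-y)$; \citet{CL89} study this and related couplings through radial
test functions. \citet{PW06} show that coupling gives gradient estimates for
H\"older coefficients, and \citet{PP13} develop the analytic counterpart.
The closest work to Section~3 is \citet{EGZ19}, from which we take the idea of
adding Lyapunov functions to a concave function of the distance. Their theorem
concerns $a=I$ and locally Lipschitz $b$, so it does not cover $S_\varpi$; for an
extension to some multiplicative noises, see \citet{Noe24}.

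\subsection{Contributions}
Theorem~\ref{thm:main} contains Theorem~4.2 (drift) and Theorem~4.7 (diffusion) of
\citet{Nak22}. No result of that paper is used. The proof is simpler in three
respects.

(i) Uniform ergodicity follows from one pointwise inequality,
$\widetilde\calL W\le-\lambda W$, for an explicit function $W$ of two solutions.
We correlate their noises slightly less than perfectly. The pair is then a
non-degenerate diffusion, so it exists for the same reason as \eqref{eq:SDE}, even
if $b$ is discontinuous. No constant comes from a cited theorem, and uniformity
over the class can be read off from the computation.

(ii) The coupling controls unbounded test functions and so applies to the loss
itself. This removes the Hellinger distances and mixing times from the
optimization argument.

(iii) One application of It\^o's formula bounds the discretization bias for both
coefficients, with no maximal inequality or Gronwall argument.

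The underlying techniques belong to the authors cited above; what we add is their
adaptation to $S_\varpi$ and the resulting proof. As a by-product,
Proposition~\ref{prp:sharp} replaces $nh^2$ by $nh$ in the drift bound.

\subsection{Outline}
Section~2 treats the algorithm and Section~3 the ergodicity. Section~4 states and
proves the risk bounds. Sections~5 and~6 comment on the scope of the argument.

\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner
product of vectors and the Frobenius ones of matrices, $\|\cdot\|_2$ for the
spectral norm, and $\|Z\|_{L^2}:=\E[|Z|^2]^{1/2}$. We set
$v^{\otimes2}:=vv^\top$, $A:=a^{\otimes2}$ and
$\osc f:=\sup_\Theta f-\inf_\Theta f$. Symmetric matrices are ordered as quadratic
forms. The constant $C$ may change from line to line; its dependence is specified
in each section.

\section{Online gradient descent with delay and bias}

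Let $\Theta\subset\R^p$ be compact and convex with diameter $R$, and let
$f:\Theta\to\R$ be bounded and measurable. Given a filtration $\{\calF_i\}$, let
$\calP_i$ be the set of $\calF_{i-1}$-measurable $\Theta$-valued random variables.
For $i=1,\ldots,n$, let $F_i$ and $H_i$ be random convex functions on $\Theta$,
dominated by an integrable random variable, with subgradients $\sfG_i$ and
$\sfK_i$. All four are $\calF_i\otimes\mathcal{B}(\Theta)$-measurable. For a fixed
$\theta_1\in\Theta$ and $\eta_1\ge\cdots\ge\eta_n>0$, define
\begin{equation}\label{eq:OGD}
    \theta_{i+1}:=\Proj_\Theta\left(\theta_i-\eta_i\sfK_i(\theta_i)\right),
\end{equation}
so that $\theta_i\in\calP_i$. We assume the following for all $i\le n$, with
constants $G,K_n,\epsilon>0$ and an integer $\tau\ge1$.
\begin{itemize}
    \item[(A1)] $\|\sfG_i(\vartheta)\|_{L^2}\le G$ and
    $\|\sfK_i(\vartheta)\|_{L^2}\le K_n$ for $\vartheta\in\calP_i$.
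    \item[(A2)] $|\E[H_i(\vartheta)-F_i(\vartheta)]|\le\epsilon$ for
    $\vartheta\in\calP_i$.
    \item[(A3)] $|\E[F_i(\vartheta)-f(\vartheta)]|\le\epsilon$ for $i>\tau$ and
    $\vartheta\in\calP_{i-\tau}$.
\end{itemize}

\begin{proposition}\label{prp:OGD}
Under (A1)--(A3), every $\theta\in\Theta$ satisfies
\begin{equation*}
    \E\left[\sum_{j=1}^n\left(f(\theta_j)-f(\theta)\right)\right]
    \le\frac{R^2}{2\eta_n}+\left(\frac{K_n^2}{2}+GK_n\tau\right)\sum_{i=1}^n\eta_i
    +4n\epsilon+\tau\osc f.
\end{equation*}
\end{proposition}

\begin{proof}
The projection is $1$-Lipschitz. Expanding the square and using the subgradient
inequality for $H_i$, followed by (A1) and (A2), we get for $\vartheta\in\calP_i$
\begin{equation}\label{eq:step}
    \E|\theta_{i+1}-\vartheta|^2\le\E|\theta_i-\vartheta|^2
    +2\eta_i\left(\E[F_i(\vartheta)-F_i(\theta_i)]+2\epsilon\right)+\eta_i^2K_n^2.
\end{equation}
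Let $j\le n-\tau$ and $i=j+\tau$. Each step between $\theta_j$ and $\theta_i$ has
$L^2$-norm at most $\eta_jK_n$, so
\begin{equation}\label{eq:lag}
    \E[F_i(\theta_j)-F_i(\theta_i)]
    \le\E\langle\sfG_i(\theta_j),\theta_j-\theta_i\rangle
    \le G\|\theta_j-\theta_i\|_{L^2}\le GK_n\tau\eta_j.
\end{equation}
Put $q_i:=\E|\theta_i-\theta|^2\in[0,R^2]$. By (A3), \eqref{eq:lag}, and
\eqref{eq:step} with $\vartheta=\theta$,
\begin{equation*}
    \E[f(\theta_j)-f(\theta)]\le\E[F_i(\theta_j)-F_i(\theta)]+2\epsilon
    \le\frac{q_i-q_{i+1}}{2\eta_i}+\frac{\eta_iK_n^2}{2}+GK_n\tau\eta_j+4\epsilon.
\end{equation*}
Sum over $j\le n-\tau$. As $1/\eta_i$ is non-decreasing, summation by parts bounds
the total of the first terms by $R^2/(2\eta_n)$. At most $\tau$ indices $j$ remain,
and each contributes at most $\osc f$.
\end{proof}

\section{Simultaneous ergodicity by coupling}

Fix $\varpi=(\alpha,\beta,\gamma,\kappa_0,\kappa_1,\varkappa_1)$ with
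$\alpha\in(0,1]$, $\beta\in[0,1]$, $\gamma\ge0$, $\kappa_0\ge1$ and
$\kappa_1,\varkappa_1>0$. The class $S_\varpi$ consists of the Borel coefficients
$a:\R^d\to\R^{d\times d}$ and $b:\R^d\to\R^d$ such that, for all $x,y\in\R^d$,
\begin{itemize}
    \item[($H_\alpha^a$)] $\kappa_0^{-1}I\le A(x)\le\kappa_0I$ and
    $|a(x)-a(y)|\le\kappa_0|x-y|^\alpha$;
    \item[($H_\beta^b$)] $|b(0)|\le\kappa_1$ and
    $|b(x)-b(y)|\le\kappa_1(|x-y|^\beta\vee|x-y|)$;
    \item[($L_\gamma^b$)]
    $\langle b(x),x\rangle\le-\varkappa_1^{-1}|x|^{1+\gamma}+\varkappa_1$.
\end{itemize}
Throughout this section, $(a,b)\in S_\varpi$ and all constants depend only on
$(\varpi,d)$. We denote the semigroup and the generator of \eqref{eq:SDE} by $P_t$
and $\calL$. The one result that we import is purely qualitative.

\begin{theorem}[{\citealp[Chapters 6, 7, 10 and 11]{SV79}}]\label{thm:SV}
Consider an SDE in any dimension whose drift is Borel with at most linear growth,
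and whose diffusion coefficient is a bounded continuous square matrix with bounded
inverse. From each initial point it has a weak solution, unique in law. Every weak
solution is strong Markov with respect to its underlying filtration. The law is
weakly continuous in the initial point; in particular, $(t,x)\mapsto P_tg(x)$ is
continuous for bounded continuous $g$.
\end{theorem}

\subsection{A Lyapunov function for one solution}
As in \citet{Nak22}, we use the standard function
$V(x):=\exp(\nu\sqrt{1+|x|^2})$. We take $\nu:=1/(\kappa_0\varkappa_1)$.

\begin{lemma}\label{lem:V}
There are constants $\lambda_0,C_0>0$ with $\calL V\le-2\lambda_0V+C_0$. Moreover,
$P_tV\le CV$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Differentiation and ($H_\alpha^a$), ($L_\gamma^b$) give
\begin{equation*}
    \frac{\calL V(x)}{V(x)}\le
    \nu\,\frac{-\varkappa_1^{-1}|x|^{1+\gamma}+\varkappa_1+d\kappa_0/2}
    {\sqrt{1+|x|^2}}+\frac{\nu^2\kappa_0}{2}.
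\end{equation*}
The right-hand side is continuous, and its upper limit as $|x|\to\infty$ is at most
$-\nu/(2\varkappa_1)$. This proves the first claim. It\^o's formula for
$\exp(2\lambda_0t)V(X_t)$, localization and Fatou's lemma then give
$P_tV\le V+C_0/(2\lambda_0)\le CV$.
\end{proof}

\subsection{A Lyapunov function for two solutions}
Let $\rho:=1-1/(8d\kappa_0^2)$, and for $x\ne y$ put
\begin{equation*}
    r:=|x-y|,\quad e:=\frac{x-y}{r},\quad
    u:=\frac{a(y)^{-1}e}{|a(y)^{-1}e|},\quad
    Q=Q(x,y):=\rho\left(I-uu^\top\right).
\end{equation*}
Let $\widetilde\calL$ be the generator, off the diagonal, of the system
\begin{equation}\label{eq:pair}
\begin{aligned}
    \diff X_t&=b(X_t)\diff t+a(X_t)\diff w_t,\\
    \diff Y_t&=b(Y_t)\diff t
    +a(Y_t)\left(Q\,\diff w_t+(I-Q^2)^{1/2}\diff w_t'\right),
\end{aligned}
\end{equation}
where $Q=Q(X_t,Y_t)$ and $w,w'$ are independent Wiener processes. The two noises
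are independent in the direction $u$, which moves $Y$ along the line through $X$,
and nearly equal in the other directions. Hence $X-Y$ fluctuates mainly radially
when it is small, and a sufficiently concave function of $r$ decreases on average.

\begin{lemma}\label{lem:W}
There are a constant $\lambda>0$ and a function $W$, of class $\mathcal{C}^2$ on
$\{x\ne y\}$, such that on this set
\begin{equation*}
    V(x)+V(y)\le W(x,y)\le C\left(V(x)+V(y)\right),\qquad
    \widetilde\calL W\le-\lambda W.
\end{equation*}
\end{lemma}

\begin{proof}
\textbf{(Step 1)} The diffusion matrix of $X-Y$ is
\begin{equation*}
    D=\left(a(x)-a(y)Q\right)^{\otimes2}+a(y)(I-Q^2)a(y)^\top.
\end{equation*}
Since $I-Q^2\ge uu^\top$ and $a(y)u$ is parallel to $e$,
\begin{equation}\label{eq:radial}
    e^\top De\ge|a(y)u|^2\ge\kappa_0^{-1}.
\end{equation}
Let $\Gamma:=I-ee^\top$. Then $\Gamma a(y)u=0$, so
$\Gamma a(y)Q=\rho\Gamma a(y)$. Using $|a|^2\le d\kappa_0$, we find
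\begin{equation}\label{eq:transversal}
\begin{aligned}
    \tr(\Gamma D)
    &=|\Gamma a(x)|^2+|\Gamma a(y)|^2-2\rho\langle\Gamma a(x),\Gamma a(y)\rangle\\
    &=|\Gamma(a(x)-a(y))|^2+2(1-\rho)\langle\Gamma a(x),\Gamma a(y)\rangle
    \le\kappa_0^2r^{2\alpha}+\frac{1}{4\kappa_0}.
\end{aligned}
\end{equation}

\textbf{(Step 2)} With $N:=(\kappa_0^3+4\kappa_0\kappa_1)/\alpha$, define the
bounded increasing function
\begin{equation*}
    \varphi(r):=\int_0^r\frac{\exp\left(-N(s^\alpha+s^2)\right)}{\sqrt{s}}\diff s,
    \quad\text{so that}\quad
    \varphi''=-\left(\frac{1}{2r}+N\alpha r^{\alpha-1}+2Nr\right)\varphi'<0.
\end{equation*}
Regarding $\varphi(|x-y|)$ as a function of $(x,y)$, we obtain from
\eqref{eq:radial}, \eqref{eq:transversal} and ($H_\beta^b$)
\begin{align*}
    \widetilde\calL\varphi
    &=\frac{e^\top De}{2}\varphi''
    +\left(\frac{\tr(\Gamma D)}{2r}+\langle e,b(x)-b(y)\rangle\right)\varphi'\\
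    &\le\frac{1}{2\kappa_0}\left[\varphi''+\left(\frac{1}{4r}
    +\kappa_0^3r^{2\alpha-1}+2\kappa_0\kappa_1(1+r)\right)\varphi'\right]
    \le-\frac{\varphi'(r)}{8\kappa_0r}=:-\psi(r).
\end{align*}
The last inequality holds because each of $r^{2\alpha-1}$, $1$ and $r$ is at most
$r^{\alpha-1}+r$. The function $\psi$ is positive and decreasing.

\textbf{(Step 3)} The set where $\lambda_0(V(x)+V(y))\le2C_0$ is bounded, so
$r\le r_0$ on it for a constant $r_0>0$. Put $B:=2C_0/\psi(r_0)$ and
\begin{equation*}
    W(x,y):=V(x)+V(y)+B\varphi(|x-y|).
\end{equation*}
Both on that set and outside it, Lemma~\ref{lem:V} gives
\begin{equation*}
    \widetilde\calL W\le-2\lambda_0\left(V(x)+V(y)\right)+2C_0-B\psi(r)
    \le-\lambda_0\left(V(x)+V(y)\right).
\end{equation*}
As $\varphi$ is bounded and $V\ge1$, both claims follow.
\end{proof}

\subsection{Exponential ergodicity}

\begin{theorem}\label{thm:erg}
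The SDE \eqref{eq:SDE} has a unique invariant probability measure
$\Pi=\Pi^{a,b}$. It satisfies $\Pi(V)\le C$, and for all Borel $g$ with $|g|\le V$,
\begin{equation*}
    |P_tg(x)-\Pi(g)|\le C\exp(-\lambda t)V(x),\quad t\ge0,\ x\in\R^d.
\end{equation*}
\end{theorem}

\begin{proof}
\textbf{(Step 1)} Fix $t\ge0$, $x\ne y$, an integer $k>1/|x-y|$, and a bounded
continuous $g$ with $|g|\le V$. In \eqref{eq:pair}, replace $Q$ by
$(1\wedge kr)Q$, extended by zero to the diagonal. The diffusion coefficient of the
pair is now bounded and continuous. Its inverse is bounded, because it is block
triangular and $\|Q\|_2\le\rho<1$. Theorem~\ref{thm:SV} thus provides a solution
$(X,Y)$ starting from $(x,y)$. By L\'evy's characterization, each of $X$ and $Y$ is
a weak solution of the SDE \eqref{eq:SDE} in the common filtration.

Let $T$ be the first time at which $|X-Y|=1/k$. The modification of $Q$ has no
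effect up to $T$. By Lemma~\ref{lem:W} and It\^o's formula,
$\exp(\lambda s)W(X_s,Y_s)$ stopped at $T$ is a non-negative local supermartingale.
Hence
\begin{equation*}
    \left|\E[g(X_t)-g(Y_t);T>t]\right|\le\E[W(X_t,Y_t);T>t]
    \le\exp(-\lambda t)W(x,y).
\end{equation*}
On the complementary event, the strong Markov property gives
\begin{equation*}
    \left|\E[g(X_t)-g(Y_t);T\le t]\right|
    =\left|\E[P_{t-T}g(X_T)-P_{t-T}g(Y_T);T\le t]\right|
    \le\E\Big[\sup_{s\le t}\omega_k(X_s)\Big],
\end{equation*}
where $\omega_k(z):=\sup\{|P_sg(z)-P_sg(z')|;\ s\le t,\ |z-z'|\le1/k\}$. The
functions $\omega_k$ are bounded by $2\sup|g|$ and tend to zero locally uniformly,
by the continuity in Theorem~\ref{thm:SV}. The law of $X$ does not depend on $k$,
so the last expectation vanishes as $k\to\infty$. Therefore
\begin{equation}\label{eq:contract}
    |P_tg(x)-P_tg(y)|\le C\exp(-\lambda t)\left(V(x)+V(y)\right).
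\end{equation}
This extends to Borel $g$ with $|g|\le V$: approximate $g$ in
$L^1(P_t(x,\cdot)+P_t(y,\cdot))$ by bounded continuous functions and truncate them
at $\pm V$.

\textbf{(Step 2)} Integrating \eqref{eq:contract} against $P_s(x,\diff y)$ and
using Lemma~\ref{lem:V}, we get
\begin{equation*}
    |P_tg(x)-P_{t+s}g(x)|\le C\exp(-\lambda t)V(x),\quad s\ge0.
\end{equation*}
Thus $P_t(x,\cdot)$ is Cauchy for the complete norm
$m\mapsto\sup_{|g|\le V}|m(g)|$, and it converges at the stated rate to a
probability measure $\Pi$. By \eqref{eq:contract}, $\Pi$ does not depend on $x$,
and $\Pi(V)=\lim_tP_tV(0)\le C$. For bounded $g$, we have
$\Pi(P_sg)=\lim_tP_{t+s}g(x)=\Pi(g)$, so $\Pi$ is invariant. Any invariant
probability measure $\Pi'$ satisfies $\Pi'(g)=\Pi'(P_tg)\to\Pi(g)$, so $\Pi'=\Pi$.
\end{proof}

\section{Estimation of the drift and diffusion coefficients}

\subsection{Statistical modelling}
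Let $X$ solve \eqref{eq:SDE} with $(a,b)\in S_\varpi$, and write
$\E=\E_x^{a,b}$, $\calF_i:=\sigma(X_t;t\le ih)$, $\xi_i:=X_{(i-1)h}$ and
$\Delta_iX:=X_{ih}-\xi_i$. Let $\Theta$ and $R$ be as in Section~2. We are given
three Borel functions: a model $\model(\xi,\theta)$ for the unknown coefficient
$\mu(\xi)$, a positive semi-definite $d\times d$ weight $M(\xi)$, and a penalty
$J(\theta)$. The following table, in which $K>0$ is a constant, lets us treat the
two problems together.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c|c|c}
     & $\mu$ & $Z_i$ & $\|v\|_\xi^2$ & $\sigma$ & $\delta$ & $K_n^2$\\\hline
    drift & $b$ & $\Delta_iX/h$ & $v^\top M(\xi)v$ & $\beta$ & $h^2$ & $K^2/h$\\
    diffusion & $A$ & $(\Delta_iX)^{\otimes2}/h$ &
    $|M^{1/2}(\xi)vM^{1/2}(\xi)|^2$ & $\alpha$ & $h$ & $K^2$
\end{tabular}
\end{center}
The loss and its approximation from the data are
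\begin{align*}
    F(\theta;\xi)&:=\tfrac12\|\model(\xi,\theta)-\mu(\xi)\|_\xi^2+J(\theta),\qquad
    f(\theta)=f^{a,b}(\theta):=\int F(\theta;\xi)\Pi^{a,b}(\diff\xi),\\
    H_i(\theta)&:=\tfrac12\|\model(\xi_i,\theta)-Z_i\|_{\xi_i}^2
    -\tfrac12\|\mu(\xi_i)-Z_i\|_{\xi_i}^2+J(\theta).
\end{align*}
The unknown $\mu$ enters $H_i$ only through a term that is constant in $\theta$, so
the recursion \eqref{eq:OGD} can be run on the observations. We make two
assumptions.
\begin{itemize}
    \item[(E1)] On $\Theta$, the functions $F(\cdot;\xi)$ and, almost surely,
    $H_i$ are convex, with a Borel subgradient $\sfG(\theta;\xi)$ and an
    $\calF_i\otimes\mathcal{B}(\Theta)$-measurable subgradient $\sfK_i(\theta)$.
    For all $(a,b)\in S_\varpi$, $i\le n$ and $\vartheta\in\calP_i$,
    \begin{equation*}
        \E|\sfG(\vartheta;\xi_i)|^2\le G^2,\qquad
        \E|\sfK_i(\vartheta)|^2\le K_n^2.
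    \end{equation*}
    \item[(E2)] For some $\zeta>0$, we have
    $|\model(\xi,\theta)|\le\zeta(1+|\xi|^\zeta)$ and $\|M(\xi)\|_2\le\zeta$ for
    all $\xi\in\R^d$ and $\theta\in\Theta$.
\end{itemize}
These follow from (D1)--(D2) of \citet{Nak22} for the drift, where $K$ is written
$\check K$, and from (V1)--(V2) for the diffusion coefficient. The recursion
\eqref{eq:OGD} is the Euclidean mirror descent update used there. From now on,
constants depend only on $(\varpi,\zeta,\eta,G,K,R,d,x)$, where $\eta$ is the
factor in the learning rates below.

\subsection{Main results}

\begin{lemma}\label{lem:bias}
Under (E2), $|\E[H_i(\vartheta)-F(\vartheta;\xi_i)]|\le Ch^{\sigma/2}$ for all
$\vartheta\in\calP_i$.
\end{lemma}

\begin{proof}
Let $v:=\mu(\xi_i)-\model(\xi_i,\vartheta)$. Expanding the squares gives
\begin{equation*}
    H_i(\vartheta)-F(\vartheta;\xi_i)=\langle U,Z_i-\mu(\xi_i)\rangle,
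\end{equation*}
where $U:=M(\xi_i)v$ for the drift and $U:=M(\xi_i)vM(\xi_i)$ for the diffusion
coefficient. By Lemma~\ref{lem:V}, each moment of $X_t$ is bounded uniformly in
$t$. The same then holds for $b(X_t)$ and for the $\calF_{i-1}$-measurable variable
$U$. For $t\in[(i-1)h,ih]$, the increment $\widetilde X_t:=X_t-\xi_i$ satisfies
$\|\widetilde X_t\|_{L^2}\le Ch+\sqrt{d\kappa_0h}\le C\sqrt h$ by the It\^o
isometry.

By It\^o's formula, $Z_i-\mu(\xi_i)$ is the sum of
$h^{-1}\int_{(i-1)h}^{ih}\Psi_t\,\diff t$ and a square-integrable stochastic
integral over the same interval, where, in the two cases,
\begin{equation*}
    \Psi_t=b(X_t)-b(\xi_i),\qquad
    \Psi_t=A(X_t)-A(\xi_i)+\widetilde X_tb(X_t)^\top+b(X_t)\widetilde X_t^\top.
\end{equation*}
The stochastic integral is orthogonal to $U$. In both cases,
$|\Psi_t|\le C(1+|X_t|)(|\widetilde X_t|^\sigma+|\widetilde X_t|)$. Since
$\sigma\le1$, the Cauchy--Schwarz and Jensen inequalities give
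\begin{equation*}
    \E|\langle U,\Psi_t\rangle|
    \le C\left(\|\widetilde X_t\|_{L^2}^\sigma+\|\widetilde X_t\|_{L^2}\right)
    \le Ch^{\sigma/2}.\qedhere
\end{equation*}
\end{proof}

We can now bound the quantity
\begin{equation*}
    \Risk_n:=\sup_{(a,b)\in S_\varpi}\sup_{\theta\in\Theta}
    \E_x^{a,b}\left[\sum_{i=1}^n
    \left(f^{a,b}(\theta_i)-f^{a,b}(\theta)\right)\right].
\end{equation*}

\begin{theorem}[{\citealp[Theorems 4.2 and 4.7]{Nak22}}]\label{thm:main}
In either problem, let $h\in(0,1]$, $\ell:=\log(n\delta)\ge1$ and $\eta>0$, and
assume (E1)--(E2). There is $c>0$, depending only on
$(\varpi,\zeta,\eta,G,K,R,d,x)$, for which the iterates \eqref{eq:OGD} satisfy the
following.
\begin{enumerate}
    \item[(i)] If $\eta_i=\eta\sqrt{\delta/(i\ell)}$, then
    $\Risk_n\le c\,\big(\sqrt{n\ell/\delta}+nh^{\sigma/2}\big)$.
    \item[(ii)] If $\eta_i=\eta\sqrt{\delta/i}$, then
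    $\Risk_n\le c\,\big(\ell\sqrt{n/\delta}+nh^{\sigma/2}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prp:OGD} with $F_i:=F(\cdot;\xi_i)$ and
$\tau:=\lceil\ell/(2\lambda h)\rceil\le C\ell/h$. By (E2),
\begin{equation}\label{eq:envelope}
    0\le F(\theta;\xi)-J(\theta)\le CV(\xi),\quad\theta\in\Theta,\ \xi\in\R^d.
\end{equation}
Since $\xi_1=x$, (E1) shows that $F(\cdot;x)$ is $G$-Lipschitz on $\Theta$.
Together with \eqref{eq:envelope} and $\Pi(V)\le C$, this gives $\osc J\le C$ and
$\osc f\le C$. In particular, $J$ is bounded, so $F_i$ and $H_i$ are dominated by
integrable variables.

For $\vartheta\in\calP_{i-\tau}$, condition on $\calF_{i-\tau-1}$. This freezes
$\vartheta$ and gives $\xi_i$ the law $P_{\tau h}(\xi_{i-\tau},\cdot)$. By
\eqref{eq:envelope}, Theorem~\ref{thm:erg} and Lemma~\ref{lem:V},
\begin{equation*}
    |\E[F_i(\vartheta)-f(\vartheta)]|
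    \le C\exp(-\lambda\tau h)\,\E[V(\xi_{i-\tau})]\le C(n\delta)^{-1/2}.
\end{equation*}
In view of (E1) and Lemma~\ref{lem:bias}, (A1)--(A3) therefore hold with
$\epsilon:=C((n\delta)^{-1/2}+h^{\sigma/2})$.

In both rows of the table, $K_n^2\le K^2/\delta$ and $K_n/h\le K/\delta$. Also,
$\tau\le C\ell/\delta\le C\sqrt{n/\delta}$, because $\ell\le\sqrt{n\delta}$.
Proposition~\ref{prp:OGD} now yields
\begin{equation}\label{eq:final}
    \Risk_n\le C\left(\frac{1}{\eta_n}+\frac{\ell}{\delta}\sum_{i=1}^n\eta_i
    +\sqrt{\frac n\delta}+nh^{\sigma/2}\right).
\end{equation}
Substituting the learning rates and using $\sum_{i\le n}i^{-1/2}\le2\sqrt n$, we
obtain (i) and (ii).
\end{proof}

As $f$ is convex, $\Risk_n/n$ bounds the expected excess loss of
$\bar\theta_n:=n^{-1}\sum_{i\le n}\theta_i$. This gives the inequality quoted in
Section~1.1.

\subsection{A faster rate for the drift}
The proof of the main theorem is complete, and this subsection is a supplement to
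it. The last inequality in \eqref{eq:lag} ignores the cancellation between
successive steps. We can recover it by taking an earlier iterate as the comparator
in \eqref{eq:step}, a device used for a different purpose by \citet{SZ13}.

\begin{proposition}\label{prp:sharp}
For the drift, Theorem~\ref{thm:main} also holds with $\delta=h$ in place of
$\delta=h^2$, the bound $K_n^2=K^2/h$ being unchanged.
\end{proposition}

\begin{proof}
Define $\ell$, $\tau$ and $\epsilon$ as above with $\delta=h$. Then (A1)--(A3) hold
as before, and $K_n^2\le C\tau$. Fix $j\le n-\tau$ and let
$\Lambda:=\max_{j\le i\le j+\tau}\|\theta_i-\theta_j\|_{L^2}$. As in
\eqref{eq:lag}, $\E[F_i(\theta_j)-F_i(\theta_i)]\le G\Lambda$ for
$j\le i\le j+\tau$. Summing \eqref{eq:step} with $\vartheta=\theta_j$ over at most
$\tau$ indices starting from $i=j$, we get
\begin{equation*}
    \Lambda^2\le\tau\eta_j\left(2G\Lambda+4\epsilon+\eta_jK_n^2\right)
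    \le C\tau\eta_j\left(\Lambda+\epsilon+\tau\eta_j\right).
\end{equation*}
Hence $\Lambda\le C(\tau\eta_j+\epsilon)$. With $G\Lambda$ in place of
$GK_n\tau\eta_j$, the proof of Proposition~\ref{prp:OGD} gives
$\Risk_n\le C(\eta_n^{-1}+\tau\sum_{i\le n}\eta_i+n\epsilon+\tau)$. This implies
\eqref{eq:final} with $\delta=h$, and we conclude as before.
\end{proof}

Thus the learning rates $\eta_i=\eta\sqrt{h/(i\log nh)}$ give $\bar\theta_n$ an
expected excess loss of at most $c(\sqrt{\log(nh)/(nh)}+h^{\beta/2})$. For
$\beta>0$, this tends to zero whenever $h\to0$ and $nh\to\infty$.

\section{Discussion}

\subsection*{Optimization}
Proposition~\ref{prp:OGD} covers the Euclidean algorithm, which is the one in the
risk bounds. We have not reproved the auxiliary theorem of \citet{Nak22} on mirror
descent with a general prox-function, since it is not needed.

\subsection*{Ergodicity}
Theorem~\ref{thm:erg} contains the simultaneous ergodicity theorem of
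\citet[Theorem~3.6]{Nak22}, because the weighted norm dominates total variation.
The rate $\lambda$ can be computed from the proof. It is typically very small,
owing to the factor $\exp(-Nr_0^2)$ in $\psi(r_0)$, and we make no claim that the
constants are sharp.

\section{Conclusion}
The uniform risk bounds for both coefficients rest on three computations: the
one-step inequality \eqref{eq:step} for the algorithm, the inequality
$\widetilde\calL W\le-\lambda W$ for two coupled solutions, and It\^o's formula on
one sampling interval. None of them requires any information about transition
densities.

\end{document}
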